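# Finite Extensions of the Skorohod Branched Signature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ali and Feng (2025) compute a branched signature as the classical signature of an extended path. For the Wick–Skorohod integrals of fractional Brownian motion they propose such a path up to level three. We ask when one finite-dimensional extension reproduces these integrals at all levels. For non-degenerate Gaussian processes whose covariance is analytic off the diagonal, this happens exactly when the future is predicted from the past through finitely many linear statistics. For fractional Brownian motion with $H\neq 1/2$, almost surely there is no extension, whatever its dimension, its Hölder exponent or its dependence on the sample. This remains true if linear functionals of the signature are replaced by polynomial or neural rough differential equations. The main tool is deterministic: an analytic output of an analytic rough differential equation is locally also produced by smooth controls.

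## 1. Introduction

**Background and motivation.** The branched rough paths of Gubinelli (2010) describe integrals that violate the chain rule. Hairer and Kelly (2015) showed that every branched rough path $\mathbf X$ has a finite-dimensional geometric extension $\bar{\mathbf X}$, in the sense that
$$\langle \mathbf{BSig}(\mathbf X)_{0t},\tau\rangle=\langle \mathbf{Sig}(\bar{\mathbf X})_{0t},\Psi(\tau)\rangle \tag{1.1}$$
for a linear map $\Psi$. Canonical versions are due to Boedihardjo and Chevyrev (2019) and Bellingeri et al. (2026).

Ali and Feng (2025) build their models on (1.1). In their Section 4.1 they take Wick–Skorohod integrals of fractional Brownian motion, with $H\in(1/4,1/3]$, as the left-hand side. They work up to level three, since three levels determine a rough path of this regularity.

Skorohod integrals, however, have their own definition at every level. This suggests a question.

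> For which Gaussian processes does a single finite-dimensional rough path reproduce the Skorohod integrals of all rooted trees?

A small example shows the difficulty. Let $X$ be a real Gaussian process with variance $v$, and put $A_t=\int_0^tX_r^2\,dv(r)$. A combination of forests with five vertices equals
$$\int_0^tA\,\delta X=X_tA_t-\int_0^tX_r^3\,dv(r)-2\int_0^t\mathbb E[X_r(X_t-X_r)]\,X_r\,dv(r).$$
The last term remembers the past. It can be added as a new channel, but larger trees produce further terms of this kind.

The two obvious obstructions do not settle the question. Skorohod integrals violate Chen's relation when increments are correlated, yet the Ornstein–Uhlenbeck process has an extension (Example 4.2). Infinite memory is not decisive by itself either, since one nonlocal channel can generate infinitely many memory terms (Remark 5.4).

The closest earlier works are conversion formulas. Hu et al. (2013) treat integrands $f(X_t)$, for which the correction is local. Qian and Xu (2018) encode this correction in a level-two lift of fractional Brownian motion. Cass and Lim (2019) find a nonlocal correction for integrands that solve rough differential equations. Cass and Ferrucci (2024) give the chaos expansion of Gaussian signatures, and Abi Jaber et al. (2026) express Malliavin operators on the Brownian signature algebraically. To our knowledge, it was not known whether the nonlocal corrections can be generated by finitely many additional drivers.

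**Main results.** Let $\rho$ be the dimension of the space spanned by the predictions $\mathbb E[X_t\mid\mathcal F_s]$, $t>s$. Under Assumption 2.1 we prove a dichotomy (Theorem 5.5).

- If $\rho<\infty$, then $X$ together with $2\rho$ deterministic channels is an extension on every compact subinterval of $(0,T)$.
- If $\rho=\infty$, then almost surely there is no extension on any interval. Reproducing the trees with at most $n$ vertices requires a driver with at least $n-4$ log-signature coordinates.

In the second statement the driver may be geometric or branched, arbitrarily rough, and anticipating. For stationary increments the criterion is that $v$ be an exponential polynomial. Thus fractional Brownian motion has an extension only for $H=1/2$, and a Matérn process only for half-integer smoothness. The dichotomy is proved for scalar processes, and its negative half also covers multi-dimensional fractional Brownian motion.

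The lower bound compares samples that differ only in the past. Their memory terms differ by analytic functions of time. We show that rough controls produce no more analytic outputs than smooth controls do, and then count Taylor coefficients. The count is modelled on the differential output rank of Fliess (1986). The replacement of an irregular control by a regular one is in the spirit of Sussmann (1986), who treats measurable controls.

Section 2 fixes the setting, and Section 3 constructs the Skorohod branched signature. Sections 4 and 5 prove the two halves of the dichotomy. Sections 6 and 7 contain applications.

## 2. Preliminaries

### 2.1. Gaussian processes and their memory

Let $X$ be a continuous centred real Gaussian process on $[0,T]$ with $X_0=0$. We realize it on $C_0[0,T]$, with law $\mathbb P$ and natural filtration $(\mathcal F_t)$. Write $R(r,t)=\mathbb E[X_rX_t]$ and $v(t)=R(t,t)$.

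**Assumption 2.1.**

- **(A)** The function $v$ has bounded variation, and the variation of $R(r,\cdot)$ is bounded uniformly in $r$.
- **(B)** $R$ is real analytic on $\{0<r<t<T\}$.
- **(C)** The Cameron–Martin space of $X$ contains $C_c^\infty(0,T)$.

**Definition 2.2.** The *memory rank* $\rho$ is the rank of the kernel $R$ on $(0,s)\times(s,T)$, where $0<s<T$.

A combination $\sum c_j\mathbb E[X_{t_j}\mid\mathcal F_s]$ vanishes exactly when $\sum c_jR(\cdot,t_j)$ vanishes on $(0,s)$. So this is the number $\rho$ of the introduction. Its finiteness is essentially the multiple Markov property of Hida (1960).

**Lemma 2.3.** *Assume (B). Let $J,I\subset(0,T)$ be open intervals, with $J$ to the left of $I$.*

1. *The rank of $R$ on $J\times I$ does not depend on $J$ and $I$. In particular, $\rho$ does not depend on $s$.*
2. *If $\rho=\infty$, then for every $n$ there is $t\in I$ such that the functions $\partial_t^iR(\cdot,t)$, $1\le i\le n$, are linearly independent on $J$.*
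3. *If $\rho<\infty$, there are analytic maps $a,b:(0,T)\to\mathbb R^\rho$, with $a$ extending continuously to $0$, such that*
$$R(r,t)=a(r)\cdot b(t),\qquad 0\le r\le t,\quad 0<t<T. \tag{2.1}$$

*Proof.* (1) The determinant $\det(R(r_i,t_j))_{i,j\le n}$ is analytic on the convex open set where $0<r_i<t_j<T$ for all $i,j$. If it vanishes on $J^n\times I^n$, it vanishes identically.

(2) Suppose that $n$ is the least integer for which the claim fails. On a subinterval $I'$ the first $n-1$ functions are independent. Cramer's rule gives
$$\partial_t^nR(r,t)=\sum_{1\le i<n}c_i(t)\,\partial_t^iR(r,t)$$
on $J\times I'$, with continuous $c_i$. The functions $R(r,\cdot)$, $r\in J$, thus solve one linear differential equation on $I'$. By (1), $\rho\le n$, a contradiction.

(3) On $(0,s)\times(s,T)$ write $R=a^s\cdot b^s$ with $\rho$ terms. The components of $a^s$ are combinations of functions $R(\cdot,t_j)$, and those of $b^s$ are combinations of functions $R(r_i,\cdot)$. By (1), any two of these factorizations are minimal on their common rectangle, so they differ there by an invertible matrix. Normalize each to agree with the one for $s=T/2$. Then any two maps $a^s$ agree near $0$, and any two maps $b^s$ agree near $T$. They glue by analyticity, and continuity gives (2.1). ∎

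### 2.2. The Wick–Skorohod integral

For $\xi\in\operatorname{span}\{X_t\}$ put $h(t)=\mathbb E[\xi X_t]$. Under (A), $h$ is continuous and of bounded variation. The S-transform of $F\in L^2(\mathbb P)$ is
$$\mathsf SF(\xi)=\mathbb E\big[Fe^{\xi-\mathbb E\xi^2/2}\big]=\mathbb E[F(X+h)],$$
and it determines $F$ (Janson, 1997).

**Definition 2.4.** We write $Z_t=\int_0^tU\,\delta X$ if $\mathsf SZ_t(\xi)=\int_0^t\mathsf SU_s(\xi)\,dh(s)$ for all such $\xi$.

This is the duality relation of the divergence, tested on exponentials. It is the usual way to extend the Skorohod integral to irregular processes; see Bender (2003) and Cheridito and Nualart (2005).

Let $\partial_g$ denote the derivative in the direction of a path $g$. For a continuous polynomial functional $P$ of the path $x$, Gaussian integration by parts gives
$$\mathsf S\big[x(t)P-\partial_{R(\cdot,t)}P\big]=h(t)\,\mathsf SP. \tag{2.2}$$

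### 2.3. Rough paths and analytic models

Let $\mathfrak f=\mathfrak f_1\oplus\dots\oplus\mathfrak f_w$ be a finite-dimensional graded Lie algebra, with projections $\pi_j$ and group $G=\exp\mathfrak f$. Put $\|g\|=\max_j|\pi_j\log g|^{1/j}$. A *rough path* is a path $\mathbf Z$ in $G$ whose increments $\mathbf Z_{st}=\mathbf Z_s^{-1}\mathbf Z_t$ satisfy
$$\|\mathbf Z_{st}\|\le C|t-s|^\beta\quad\text{for some }\beta>1/(w+1). \tag{2.3}$$
The free nilpotent Lie algebra gives weakly geometric rough paths. The Lie algebra of decorated trees with at most $w$ vertices gives branched rough paths.

**Definition 2.5.** An *analytic model* consists of $\mathfrak f$, an analytic map $\Phi:\mathbb R^e\to\mathbb R^K$, and analytic vector fields $V_u$ on $\mathbb R^e$, linear in $u\in\mathfrak f$, such that
$$[V_u,V_{u'}]=V_{[u,u']}\qquad\text{for }u\in\mathfrak f_i,\ u'\in\mathfrak f_j,\ i+j\le w.$$
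Its *size* is $\dim\mathfrak f$. Let $y\cdot g$ be the time-one flow of $V_{\log g}$ from $y$. An *output* on a compact interval is a function $t\mapsto\Phi(Y_t)$, where $Y$ is continuous and
$$|Y_t-Y_s\cdot\mathbf Z_{st}|\le C|t-s|^\kappa\qquad(0\le t-s\le 1/C) \tag{2.4}$$
for some rough path $\mathbf Z$, some $C$ and some $\kappa>1$.

Condition (2.4) is the log-ODE formulation of $dY=V(Y)\,d\mathbf Z$ (Bailleul, 2015). By Taylor's formula it follows from the usual Euler estimates for geometric and branched equations (Friz and Victoir, 2010; Gubinelli, 2010). After lowering $\beta$ and $\kappa$, we may always assume that $\beta\le1/w$ and $\kappa=\beta(w+1)$.

**Example 2.6.** The signature of $\mathbf Z$, truncated at any level, satisfies (2.4) with $V_u(y)=yu$. Here the product is that of the truncated tensor or Grossman–Larson algebra. Trainable weights can be included as constant coordinates of $Y$, since its initial value is free.

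Consequently, countably many models suffice to cover all linear signature models, all polynomial rough differential equations, and all rough differential equations whose vector fields and readouts are tanh networks. The size depends only on the driver.

**Lemma 2.7.** *Let $u:[0,1]\to\mathfrak f$ be piecewise continuous, with $\sup|\pi_ju|=O(\eta^j)$ for every $j$ as $\eta\to0$. Let $k^{-1}\dot k=u$, $k_0=1$, and $\dot y=V_u(y)$. Then, locally uniformly in $y_0$,*
$$\|k_1\|=O(\eta),\qquad \log k_1=\int_0^1u+O(\sup|u|^2),\qquad y_1=y_0\cdot k_1+O(\eta^{w+1}).$$
*In particular, $(y\cdot g)\cdot g'=y\cdot(gg')+O(\eta^{w+1})$ whenever $\|g\|,\|g'\|=O(\eta)$.*

*Proof.* The first two claims follow by expanding $k_1$ in iterated integrals of $u$ in the enveloping algebra of $\mathfrak f$, truncated at degree $w$.

Expand $y_1$ in the same iterated integrals by Taylor's formula. The remainder and the terms of total degree above $w$ are $O(\eta^{w+1})$. The operators $V_u$ satisfy all relations of the enveloping algebra of degree at most $w$, so the other terms depend only on $k_1$. They therefore agree with those for the constant control $\log k_1$.

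For the last claim, concatenate two constant controls. ∎

## 3. Skorohod Branched Signature

### 3.1. Existence at every level

**Definition 3.1.** The *Skorohod branched signature* of $X$ is the family of processes indexed by rooted forests and given by
$$\mathbf B^{\mathbf 1}=1,\qquad \mathbf B^{\sigma\tau}=\mathbf B^\sigma\mathbf B^\tau,\qquad \mathbf B^{[\tau]}_t=\int_0^t\mathbf B^\tau\,\delta X.$$
Here $[\tau]$ is the tree obtained by attaching the forest $\tau$ to a new root.

For a time-dependent polynomial functional $F$, set
$$(\mathsf DF)_t=\partial_{R(\cdot,t)}F_t,\qquad(\mathsf CF)_t=x(t)F_t-(\mathsf DF)_t.$$
The operator $\mathsf D$ is a derivation that sends $x(t)$ to $v(t)$. By (2.2), $\mathsf C$ multiplies S-transforms by $h(t)$.

**Proposition 3.2.** *Under (A), every $\mathbf B^\tau$ exists. It has a version that is continuous in $t$ and, for each $t$, is a continuous polynomial functional of $X|_{[0,t]}$.*

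*Proof.* Let $\mathcal V$ be spanned by $1$ and the functionals
$$A_t(x)=\int\mathbf 1_{\{s\le t\}}\,x(r_1)\cdots x(r_n)\,\mu(dr,ds),\qquad n\ge0.$$
Here $\mu$ is a finite signed measure on $[0,T]^{n+1}$, carried by $\{r_i\le s\text{ for all }i\}$, and the $s$-marginal of $|\mu|$ has no atoms. These functionals are adapted, continuous in $t$, and of bounded variation.

The space $\mathcal V$ contains $v$. It is an algebra, because $\mathbf 1_{\{s\le t\}}\mathbf 1_{\{s'\le t\}}=\mathbf 1_{\{s\vee s'\le t\}}$. It is stable under $\mathsf D$, because $R(r,t)\mathbf 1_{\{s\le t\}}$ is the mass of $[0,t]$ for the measure
$$R(r,s)\,\delta_s(du)+\mathbf 1_{\{u>s\}}R(r,du),$$
whose total variation is uniformly bounded by (A).

Define $\mathsf JA\in\mathcal V$ by applying $x(s)-\partial_{R(\cdot,s)}$ to the monomial under the integral, and put $\mathsf J1=0$. By (2.2), $\mathsf S(\mathsf JA)_t=\int_0^th\,d\mathsf SA$.

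Let $\mathcal V[x(t)]$ be the algebra of polynomials in $x(t)$ with coefficients in $\mathcal V$. We have $\mathsf C^kA=x(t)^kA$ plus lower powers of $x(t)$, so the elements $\mathsf C^kA$ span this algebra. Integration by parts in $\int h^k\,\mathsf SA\,dh$ gives
$$\int_0^t\mathsf C^kA\,\delta X=\frac{(\mathsf C^{k+1}A)_t-(\mathsf J^{k+1}A)_t}{k+1}. \tag{3.1}$$
Thus $\mathcal V[x(t)]$ is stable under products and Skorohod integration, and it contains every $\mathbf B^\tau$. ∎

We always use these versions.

### 3.2. Memory terms

For $k\ge1$ define
$$M_k(x)(t)=\int_0^t\big(R(r,t)-R(r,r)\big)\,x(r)^k\,dv(r). \tag{3.2}$$

**Lemma 3.3.** *Under (A), $M_k(X)$ is a linear combination, with universal coefficients, of processes $\mathbf B^\tau$ with $|\tau|=k+4$.*

*Proof.* Put $A_j=\int_0^\cdot X^j\,dv$. For a polynomial $f$, the S-transform of $f(X_t)$ is $(e^{v(t)\partial^2/2}f)(h(t))$. The chain rule for continuous functions of bounded variation therefore gives
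$$\int_0^\cdot X^{j+1}\,\delta X=\frac{X^{j+2}}{j+2}-\frac{j+1}2A_j.$$
Hence $A_j$ is a combination of forests with $j+2$ vertices. Next apply (3.1), with exponent $0$, to $A_{k+1}$. This yields
$$(k+1)M_k(X)=XA_{k+1}-A_{k+2}-\int_0^\cdot A_{k+1}\,\delta X.$$
Each term on the right is a combination of forests with $k+4$ vertices. ∎

**Definition 3.4.** Fix a sample of $X$. An *extension* on $[s_0,s_1]$ is a weakly geometric or branched Hölder rough path $\bar{\mathbf X}$ over some $\mathbb R^m$ such that
$$\mathbf B^\tau_t=\langle\mathbf{Sig}(\bar{\mathbf X})_{s_0t},\Psi(\tau)\rangle,\qquad t\in[s_0,s_1],$$
for every forest $\tau$. Each $\Psi(\tau)$ is a finite combination of words, or of forests in the branched case. The dimension, the Hölder exponent, $\bar{\mathbf X}$ and $\Psi$ may all depend on the sample.

## 4. Construction of the extended path

**Theorem 4.1.** *Assume (A), (B) and $\rho<\infty$, and let $a,b$ satisfy (2.1). Almost surely, $\bar X=(X,a,b)$ has a geometric lift that is an extension on any given $[s_0,s_1]\subset(0,T)$, with an $\mathcal F_{s_0}$-measurable map $\Psi$.*

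*If (2.1) holds with maps $a,b$, of any finite dimension, that are smooth on $[0,T]$, the conclusion holds on $[0,T]$ with a deterministic $\Psi$.*

*Proof.* Let $c$ range over the components of $a$ and $b$. Let $\mathcal P$ be the algebra of continuous polynomial functionals of $x|_{[0,s_0]}$; it equals $\mathbb R$ when $s_0=0$. Let $\mathcal W$ be the smallest linear space of functionals on $[s_0,s_1]$ that contains $\mathcal P$ and is stable under the maps
$$A\longmapsto\int_{s_0}^tx(r)^kA_r\,dc(r),\qquad k\ge0.$$
It contains each $c$, and it is an algebra by integration by parts. Put $\mathcal L=\mathcal W[x(t)]$.

The identity
$$\partial_{a_i}\int x^kA\,dc=\int\big(kx^{k-1}a_iA+x^k\partial_{a_i}A\big)\,dc$$
shows by induction that $\mathcal W$ is stable under $\partial_{a_i}$. On adapted functionals, (2.1) gives
$$\mathsf D=\sum_ib_i(t)\,\partial_{a_i}.$$
So $\mathsf D$ preserves $\mathcal W$. As before, $\mathcal L$ is then stable under $\mathsf C$ and is spanned by the elements $\mathsf C^kA$ with $A\in\mathcal W$.

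For $A\in\mathcal W$, write $dA=\sum_cF_c\,dc$ with $F_c\in\mathcal L$. A comparison of S-transforms gives
$$(k+1)\int_{s_0}^t\mathsf C^kA\,\delta X=(\mathsf C^{k+1}A)_t-(\mathsf C^{k+1}A)_{s_0}-\sum_c\int_{s_0}^t\mathsf C^{k+1}F_c\,dc.$$
The right side belongs to $\mathcal L$. Moreover, $\mathbf B^\tau_{s_0}\in\mathcal P$ by Proposition 3.2. By induction on $|\tau|$, every $\mathbf B^\tau$ agrees on $[s_0,s_1]$ with an element of $\mathcal L$, almost surely.

It remains to read $\mathcal L$ from a signature. By (2.1), $\mathbb E(X_t-X_s)^2=O(|t-s|)$ on $[s_0,s_1]$, so $X$ is $\alpha$-Hölder for every $\alpha<1/2$. Lift $\bar X$ by setting $\int_s^t(X_r-X_s)\,dX_r=(X_t-X_s)^2/2$ and using Riemann–Stieltjes integrals for the other second-level entries. This lift is the rough path limit of the lifts obtained by mollifying $X$.

For smooth $x$, the shuffle identity expresses the powers of $x(t)$, the iterated integrals of the forms $x^k\,dc$, and their products as linear functionals of $\mathbf{Sig}(x,a,b)_{s_0t}$. The coefficients are polynomials in $x(s_0)$. These identities pass to the limit by continuity of the signature. ∎

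**Example 4.2.** For Brownian motion, $R(r,t)=r$ when $r\le t$, and we recover $\bar X=(X,t)$.

Now let $U$ be the stationary Ornstein–Uhlenbeck process with covariance $e^{-|t-r|}$, and let $X=U-U_0$. Then
$$R(r,t)=(1-e^{-r})+(e^r-1)e^{-t},\qquad r\le t.$$
Its entire Skorohod branched signature is therefore a deterministic linear image of the signature of $(X_t,e^t,e^{-t})$.

## 5. Non-existence of the extended path

### 5.1. Analytic outputs of rough differential equations

The results of this subsection are deterministic.

**Lemma 5.1.** *Let $p$ be a continuous path in an open subset $O$ of a Euclidean space. There are an open time interval $I'$ and a connected analytic submanifold $\Sigma\subset O$ containing $p(I')$, such that every analytic function on $\Sigma$ that vanishes on $p(I')$ is zero. One may take $\Sigma$ to be an analytic graph over a ball.*

*Proof.* Choose an analytic submanifold of least dimension among those that contain the image of some open interval. Shrink it, and the interval, so that it is a graph over a ball.

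Suppose that an analytic function $\varphi\neq0$ vanishes on $p(I')$. Some partial derivative of $\varphi$ does not vanish identically on $p(I')$; take one of least order. It is a first derivative of a function $\psi$ that vanishes on $p(I')$, and $d\psi\ne0$ at some point $p(t)$. Near this point, $\{\psi=0\}$ is a submanifold of smaller dimension that contains the image of an interval. This is a contradiction. ∎

**Theorem 5.2 (Smoothing of the driver).** *Let $f=\Phi(Y)$ be an output of an analytic model, and suppose that $f$ is analytic on an open interval $I$. On some subinterval of $I$ there are smooth paths $u$ in $\mathfrak f$ and $\tilde Y$ in $\mathbb R^e$ such that*
$$\tfrac{d}{dt}\tilde Y_t=V_{u(t)}(\tilde Y_t),\qquad f(t)=\Phi(\tilde Y_t).$$

*Proof.* **Step 1: a manifold carrying the path.** Let $\hat{\mathfrak f}=\mathfrak f\oplus\mathbb R\theta$, where $\theta$ is central of degree $w$. Let it act on $\mathbb R\times\mathbb R^e$, with $V_\theta=\partial_t$.

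Apply Lemma 5.1 to $p(t)=(t,Y_t)$ in $I\times\mathbb R^e$. The analytic function $\Phi(y)-f(t)$ vanishes along $p$, and hence on $\Sigma$. For $p\in\Sigma$ and $1\le j\le w$, put
$$E_j(p)=\{u\in\hat{\mathfrak f}_1\oplus\dots\oplus\hat{\mathfrak f}_j:\ V_u(p)\in T_p\Sigma\}.$$
Each $E_j$ is the kernel of an analytic matrix function on $\Sigma$. For each $j$ choose a minor of the largest order that is not identically zero. By Lemma 5.1, the product of these minors is nonzero at some $p_*=p(t_*)$. Thus every $E_j$ is a smooth vector bundle on a neighbourhood $\Sigma_*$ of $p_*$ in $\Sigma$.

Suppose that, for some $p\in\Sigma_*$, the space $E_w(p)$ contains a vector with nonzero $\theta$-component. Then $E_w$ has a smooth local section of the form $\theta+u(\cdot)$, with $u$ taking values in $\mathfrak f$. The corresponding vector field is tangent to $\Sigma$, and an integral curve $(t,\tilde Y_t)$ proves the theorem.

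We may therefore assume, for a contradiction, that
$$E_w(p)\subset\mathfrak f\qquad\text{for all }p\in\Sigma_*. \tag{5.1}$$

**Step 2: following the path at frozen time.** Let $q=p(t_*+\varepsilon)$ and $\eta=\varepsilon^\beta$, with $\varepsilon\downarrow0$. We claim that for $j=1,\dots,w+1$ there are $p_j\in\Sigma_*$ with time coordinate $t_*$, and $g_j\in\exp\hat{\mathfrak f}$, such that
$$p_j-p_*=O(\eta),\qquad\|g_j\|=O(\eta),\qquad\log g_j=O(\eta^j),\qquad q=p_j\cdot g_j+O(\eta^{w+1}). \tag{5.2}$$
For $j=1$ take $p_1=p_*$ and $g_1=e^{\varepsilon\theta}\mathbf Z_{t_*,t_*+\varepsilon}$. This works by (2.3), (2.4) and the inequality $\varepsilon\le\eta^w$.

Assume (5.2) for some $j\le w$, and write $z=\log g_j$. Then
$$q-p_j=V_z(p_*)+O(\eta^{j+1}).$$
The points $q$ and $p_j$ lie on $\Sigma$, within $O(\eta)$ of $p_*$ and within $O(\eta^j)$ of each other. Hence $q-p_j$ is within $O(\eta^{j+1})$ of $T_{p_*}\Sigma$. It follows that $z$ is within $O(\eta^{j+1})$ of $E_w(p_*)$.

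Since $\|g_j\|=O(\eta)$, the vector $z$ is also within $O(\eta^{j+1})$ of $\hat{\mathfrak f}_1\oplus\dots\oplus\hat{\mathfrak f}_j$. Neither subspace depends on $\varepsilon$. Therefore $z$ is within $O(\eta^{j+1})$ of their intersection $E_j(p_*)$. For a fixed smooth frame $(u_l)$ of $E_j$ near $p_*$, we obtain
$$z=\sum_lc_lu_l(p_*)+O(\eta^{j+1}),\qquad c_l=O(\eta^j).$$

Let $p_{j+1}$ be the time-one flow from $p_j$ of the vector field $p\mapsto\sum_lc_lV_{u_l(p)}(p)$. This flow stays in $\Sigma_*$, within $O(\eta)$ of $p_*$. By (5.1) it preserves the time coordinate.

Along the flow, the control $\sum_lc_lu_l$ has no components above degree $j$, has norm $O(\eta^j)$, and equals $z+O(\eta^{j+1})$. Lemma 2.7 gives a group element $k$ with
$$\|k\|=O(\eta),\qquad\log k=z+O(\eta^{j+1}),\qquad p_{j+1}=p_j\cdot k+O(\eta^{w+1}).$$
Set $g_{j+1}=k^{-1}g_j$. The Baker–Campbell–Hausdorff formula gives $\|g_{j+1}\|=O(\eta)$ and $\log g_{j+1}=O(\eta^{j+1})$. The last assertion of Lemma 2.7 gives $p_{j+1}\cdot g_{j+1}=q+O(\eta^{w+1})$. This proves (5.2).

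**Step 3: conclusion.** For $j=w+1$, (5.2) gives $q-p_{w+1}=O(\eta^{w+1})$. The time coordinate of this relation reads $\varepsilon=O(\varepsilon^{\beta(w+1)})$. This is impossible, because $\beta(w+1)>1$. ∎

### 5.2. Each memory term needs its own channel

**Theorem 5.3.** *Assume (A)–(C) and $\rho=\infty$. Fix an analytic model with values in $\mathbb R^K$ and of size less than $K$. Almost surely, there is no interval on which $M(X)=(M_1(X),\dots,M_K(X))$ is an output of this model.*

*Proof.* It suffices to treat one interval $[s_0,s_1]\subset(0,T)$ with rational endpoints. Put $I=(s_0,s_1)$, and let $E$ be the set of paths $x$ for which $M(x)$ is an output on $[s_0,s_1]$.

If we fix a rational $\beta$, the constants in (2.3) and (2.4), and a bound for $Y$, the corresponding subset of $E$ is closed by the Arzelà–Ascoli theorem. Hence $E$ is Borel. Suppose that $\mathbb P(E)>0$, and choose $x_0$ in the support of $\mathbb P|_E$. Put $n=(K+1)e+1$.

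**Step 1: perturbing the past.** By (C), $v>0$ on $(0,T)$, while $v(0)=0$. So there is an open interval $J$, with closure in $(0,s_0)$, on which $v$ is not constant. The set $\Gamma=J\cap\operatorname{supp}dv$ is nonempty and has no isolated points.

For $h\in C_c^\infty(J)$, the difference $M(x+h)-M(x)$ is analytic on $I$, by (3.2) and (B). Its derivatives of orders $1,\dots,n$ at $t\in I$ form the vector
$$Q_{x,t}(h)=\Big(\int_J\partial_t^iR(r,t)\,\big((x+h)^k-x^k\big)(r)\,dv(r)\Big)_{k\le K,\ i\le n}\in\mathbb R^{Kn}.$$

**Step 2: these derivatives vary freely.** By Lemma 2.3, choose $t_1\in I$ such that the functions $\psi_i=\partial_t^iR(\cdot,t_1)$ are independent on $J$. Being analytic, they remain independent on $\Gamma$ with any finite set removed. So there are disjoint $n$-point sets $\Gamma_1,\dots,\Gamma_K\subset\Gamma$, on each of which they are independent. Choose $h_0\in C_c^\infty(J)$ such that $x_0+h_0$ takes the value $l$ on $\Gamma_l$.

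The differential of $Q_{x_0,t_1}$ at $h_0$ is onto. Indeed, if $(c_{ki})$ annihilates its range, then
$$\sum_{k,i}k\,c_{ki}\,\psi_i\,(x_0+h_0)^{k-1}=0\quad\text{on }\Gamma.$$
Restriction to $\Gamma_l$ gives $\sum_kk\,c_{ki}\,l^{k-1}=0$ for all $i$ and $l$. By Vandermonde's determinant, $c=0$.

Choose a finite-dimensional space $L\subset C_c^\infty(J)$, containing $h_0$, on which this differential is onto. From now on restrict $Q_{x,t}$ to $L$. The differential $dQ_{x,t_1}(h_0)$ is onto for all $x$ in a neighbourhood $O$ of $x_0$.

**Step 3: many perturbations stay in $E$.** By (C), $X$ is the sum of a non-degenerate Gaussian vector in $L$ and an independent process. Since $\mathbb P(E\cap O)>0$, Fubini's theorem provides $x\in E\cap O$ such that
$$\Lambda=\{h\in L:\ x+h\in E\}$$
has positive Lebesgue measure.

Some maximal minor of $dQ_{x,t}(h_0)$ is nonzero at $t=t_1$, and it is analytic in $t$. It is therefore nonzero on a countable dense set $\mathcal T\subset I$. For $t\in\mathcal T$, the polynomial map $Q_{x,t}$ is a submersion almost everywhere. So is its $K$-fold product
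$$Q_{x,t}^{\times K}:L^K\to\mathbb R^{K^2n}.$$
Preimages of null sets under this product are consequently null.

**Step 4: counting derivatives.** Take $K+1$ uncoupled copies of the model. They form a model with Lie algebra $\mathfrak f^{K+1}$ and state $(y_0,\dots,y_K)$, which we equip with the readout $(\Phi(y_l)-\Phi(y_0))_{1\le l\le K}$. Any $K+1$ rough paths in $G$ form a rough path in $G^{K+1}$, so no joint lift is needed.

For a smooth control $u$, the first $n$ derivatives of the output at a given time are a fixed smooth function of the state and of $u,\dots,u^{(n-1)}$ at that time. The number of these variables is
$$(K+1)e+(K+1)n\dim\mathfrak f\le(K+1)e+(K^2-1)n<K^2n.$$
The range $\mathcal N\subset\mathbb R^{K^2n}$ of this function is thus a null set.

Now let $(h_1,\dots,h_K)\in\Lambda^K$. The function $(M(x+h_l)-M(x))_{1\le l\le K}$ is an output of the product model, and it is analytic on $I$. By Theorem 5.2 it is produced by a smooth control on some subinterval, and this subinterval meets $\mathcal T$. Hence
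$$\Lambda^K\subset\bigcup_{t\in\mathcal T}\big(Q_{x,t}^{\times K}\big)^{-1}(\mathcal N).$$
The right side is null and the left side is not. This contradiction proves the theorem. ∎

**Remark 5.4.** The bound is sharp whenever the $M_k(X)$ are Hölder continuous, as they are for fractional Brownian motion. One takes an abelian $\mathfrak f$ of dimension $K$ and uses $M(X)$ itself as the driver.

Assumption (B) cannot be dropped. Let $W$ be a Brownian motion and $X_t=W_{t+1}-W_t-W_1$ on $[0,2]$. Then (A) and (C) hold, and the rank at $s=1$ is infinite. Yet for $t\in[1,2]$,
$$M_k(X)(t)=2(1-t)\int_0^1X_r^k\,dr+2\int_0^{t-1}(t-1-r)X_r^k\,dr.$$
All these terms are read from the signature of the two-dimensional path $(t,X_{t-1})$.

### 5.3. The dichotomy

**Theorem 5.5.** *Assume (A)–(C).*

1. *If $\rho<\infty$, then almost surely the Skorohod branched signature has an extension over $\mathbb R^{1+2\rho}$ on every compact subinterval of $(0,T)$.*
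2. *If $\rho=\infty$, then almost surely it has no extension on any interval. More precisely, fix a countable family of analytic models. Almost surely, for every $n$, any model of the family that has $(\mathbf B^\tau)_{|\tau|\le n}$ as an output on some interval has size at least $n-4$.*

*Proof.* For part (1), apply Theorem 4.1 to an exhausting sequence of intervals. Chen's relation restricts an extension to any subinterval.

For part (2), Lemma 3.3 turns a model for $(\mathbf B^\tau)_{|\tau|\le n}$ into a model of the same size for $(M_1,\dots,M_{n-4})$. Apply Theorem 5.3 to each of the countably many resulting models. By Example 2.6, an extension would supply models of one fixed size for all $n$, drawn from a fixed countable family. ∎

The theorem concerns exact identities, so it does not conflict with universal approximation. We do not know the true growth in $n$ of the least size.

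## 6. Application I: processes with stationary increments

Suppose that $X$ has stationary increments, so that $2R(r,t)=v(r)+v(t)-v(|t-r|)$. An *exponential polynomial* is a solution of a homogeneous linear differential equation with constant coefficients.

**Corollary 6.1.** *Let $v$ be analytic on $(0,\infty)$ and of bounded variation on $[0,T]$, and assume (C). The following are equivalent.*

1. *There are a smooth deterministic path $c$ and a deterministic linear map $\Psi$ such that, almost surely, $\mathbf B_t^\tau=\langle\mathbf{Sig}(X,c)_{0t},\Psi(\tau)\rangle$ for all $\tau$ and all $t\le T$.*
2. *With positive probability, there is an extension on some interval.*
3. *The function $v$ is an exponential polynomial on $(0,\infty)$.*

*Proof.* Assumptions (A) and (B) hold, and (1) implies (2).

If (2) holds, then $\rho<\infty$ by Theorem 5.5. The kernel $v(t-r)$ then has finite rank on a rectangle. So the functions $v^{(i)}(t_0-\cdot)$, $i\ge0$, are linearly dependent on an interval. Analyticity gives (3).

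If (3) holds, the translates of $v$ span a finite-dimensional space. Thus (2.1) holds with entire maps $a,b$, and Theorem 4.1 gives (1). ∎

Condition (C) holds if $v(t)=\int|e^{i\lambda t}-1|^2\sigma(\lambda)\,d\lambda$ with $\sigma(\lambda)\ge c(1+|\lambda|)^{-q}$ for some $c,q>0$. To see this, write $h\in C_c^\infty(0,T)$ as $h(t)=\int(e^{i\lambda t}-1)\hat h(\lambda)\,d\lambda$. The Cauchy–Schwarz inequality gives
$$\Big|\sum_jc_jh(t_j)\Big|^2\le\mathbb E\Big(\sum_jc_jX_{t_j}\Big)^2\int|\hat h|^2/\sigma,$$
and the last integral is finite.

**Example 6.2 (Fractional Brownian motion).** Here $v(t)=t^{2H}$, and $\sigma$ is a multiple of $|\lambda|^{-1-2H}$. For $H\in(0,1)$, an extension exists if and only if $H=1/2$. In particular there is none for $H>1/2$, although the paths are then in the Young regime.

In dimension $d$, the trees carrying a single label are the scalar integrals of one component. The negative result therefore holds for every $d$ and every correlation matrix. Thus the level-three extension of Ali and Feng (2025) cannot reproduce all the higher Skorohod integrals, and no finite enlargement of it can do so.

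**Example 6.3 (Matérn processes).** Let $U$ be stationary with spectral density $(1+\lambda^2)^{-\nu-1/2}$, $\nu>0$, and let $X=U-U_0$. The covariance of $U$ is a multiple of $t^\nu K_\nu(t)$, which is analytic and decreases to zero on $(0,\infty)$. It is an exponential polynomial exactly when the spectral density is rational. Hence an extension exists if and only if $\nu\in\{1/2,3/2,5/2,\dots\}$. The obstruction therefore occurs for paths of arbitrarily high finite smoothness.

## 7. Application II: Skorohod differential equations

For a branched rough path, the Itô–Stratonovich formula of Hairer and Kelly (2015) rewrites every differential equation in terms of one finite-dimensional geometric driver. Skorohod equations with infinite memory rank have no such formula.

Call a system $dY=P(Y)\,\delta X$, $Y_0=0$, *triangular* if each $P_i$ is a polynomial in $Y^1,\dots,Y^{i-1}$. It is solved by successive integration, using Proposition 3.2.

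**Corollary 7.1.** *Assume (A)–(C) and $\rho=\infty$. Almost surely, there is no finite-dimensional weakly geometric or branched Hölder rough path $\mathbf Z$ with the following property: the solution of every triangular system is a projection of the solution of some polynomial rough differential equation driven by $\mathbf Z$.*

*Proof.* The trees with at most $n$ vertices solve the triangular system
$$dY^{[\tau_1\cdots\tau_k]}=Y^{\tau_1}\cdots Y^{\tau_k}\,\delta X.$$
The forests are polynomials in its solution. By Example 2.6 and Theorem 5.5, the Lie algebra of $\mathbf Z$ would have dimension at least $n-4$ for every $n$. ∎
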